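\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}

\title{\textbf{\scshape On adaptive estimation of the lifetime density\\ of large systems with non-identical components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of known design is built from $m$ independent components, and $n$ copies of each component have been tested. The unknown component densities may all differ. They are supported on $[0,1]$, $s$-H\"older and bounded away from zero. We estimate the density of the system lifetime under the $\mathbb L_1$ risk. For the least favourable coherent system, we prove that the minimax risk has exact order
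\[
\min\Big\{1,\ n^{-s/(2s+1)}\Big(1+\frac{\log m}{\log n}\Big)^{(s+1)/(2s+1)}\Big\},
\]
uniformly in $m$. Every system of polynomial size can thus be treated at the rate of a single component. The bound is attained, without knowledge of $s$, by a new estimator that thresholds the pivotal decomposition of the system. It also covers standby and load-sharing systems. In contrast, estimating each component law separately by a common rule and plugging in the results is inconsistent on some coherent systems of polynomial size, whatever the rule. On a time interval bounded away from $0$ and $1$, the corresponding minimax rate is $\min\{1,n^{-s/(2s+1)}+\sqrt{(\log m)/n}\}$, and a plug-in estimator attains it.

\medskip
\noindent{\bf Key words and phrases:} Reliability, coherent system, weighted density, minimax rate, adaptive estimation, plug-in approach, thresholding, entropy.
\end{abstract}

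\section{Introduction}\label{sec:intro}

\subsection{Problem statement}
Let $X_1,\dots,X_m$ be independent component lifetimes with unknown densities $f_i$ and distribution functions $F_i$. The system lifetime is $T=\tau(X_1,\dots,X_m)$, where $\tau$ is known. For each $i$ we observe an i.i.d.\ sample $X_{i,1},\dots,X_{i,n}$ from $f_i$, and the $m$ samples are independent. We want to estimate the density $g$ of $T$ when $m$ may be far larger than $n$.

We write $\mathcal C_m$ for the set of \emph{coherent systems}, that is, of maps $\tau(x)=\min_{S}\max_{i\in S}x_i$, where $S$ runs over a non-empty family of non-empty subsets of $\{1,\dots,m\}$. Irrelevant components are allowed, so $\mathcal C_m$ includes all smaller systems. For $\tau\in\mathcal C_m$ and $F=(F_1,\dots,F_m)$, one has $\Pb(T\le t)=W(F(t))$ for a known multi-affine polynomial $W$. Hence
\begin{equation}\label{model}
g(t)=\sum_{i=1}^m w_i(F(t))\,f_i(t),\qquad w_i=\partial_iW .
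\end{equation}
The weight $w_i$ is the Birnbaum importance of component $i$. It maps $[0,1]^m$ to $[0,1]$ and does not depend on its $i$-th argument. The $i$-th term of \eqref{model} is the density of $T$ on the event $\{T=X_i\}$; see \cite{BP}.

Our main upper bound holds on the larger set $\mathcal S_m$ of Borel maps $\tau:(0,\infty)^m\to(0,\infty)$ such that
\begin{equation}\label{scale}
\tau(cx)=c\,\tau(x)\quad(c>0),\qquad \min_i x_i\le\tau(x)\le\sum_i x_i .
\end{equation}
The first condition says that the system does not depend on the unit of time.

\subsection{Motivating examples}
\begin{example}[Series, parallel and voting systems]
The minimum, the maximum and the other order statistics belong to $\mathcal C_m$. If all components have the same density $f$, then \eqref{model} is a weighted density $w(F)f$, the object studied by Navarro, Chesneau and Fadili \cite{NCF}.
\end{example}

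\begin{example}[Networks and fault trees]
The time at which two nodes of a network become disconnected is a coherent function of the edge lifetimes. So is the time of the top event in a fault tree with AND, OR and voting gates. Such systems can have many more components than there are tests per component.
\end{example}

\begin{example}[Standby and load sharing]
A cold spare adds its lifetime to that of the unit it replaces. Any formula built from $\min$, $\max$ and $+$ that uses each variable at most once defines an element of $\mathcal S_m$. So does a parallel system whose surviving components age faster, by known factors, after each failure.
\end{example}

\subsection{Previous work}
The closest work is \cite{NCF}. For one unknown density and a fixed Lipschitz weight, its authors show that $w(\hat F)\hat f$ inherits the rate of a wavelet estimator $\hat f$. Their constants depend on the weight, and so on the size of the system. Chen and Hsu \cite{CH} treat the maximum of two variables. Moriyama \cite{Mo} studies the maximum of a growing number of identically distributed variables. Nonparametric inference on survival functions in a coherent system of fixed size is developed in \cite{DFP}, and the recovery of a common component law from system data in \cite{HJS}.

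Products of empirical measures are analysed in \cite{GHTZ,KCJ} as estimators of expectations. Huang, Lam and Liu \cite{HLL} show that they can be unreliable for rare events of i.i.d.\ sums. Daskalakis, Diakonikolas and Servedio \cite{DDS} learn a known transform of a product law from observations of the output alone. Ahlberg and Steif \cite{AS} prove that, even with uniform components, every probability law is a limit of normalized lifetimes of coherent systems. The density of a large system therefore need not inherit the regularity of its components. We know of no earlier minimax rate for $g$ that is uniform in the size and design of the system.

\subsection{Contributions and relation to prior work}
Suppose that the $f_i$ are $s$-H\"older and bounded away from zero on $[0,1]$, and put
\begin{equation}\label{rates}
\varphi_{n,m}=1\wedge n^{-\frac{s}{2s+1}}\Big(1+\frac{\log m}{\log n}\Big)^{\frac{s+1}{2s+1}},
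\qquad
\varphi^\circ_{n,m}=1\wedge\Big(n^{-\frac{s}{2s+1}}+\sqrt{\frac{\log m}{n}}\Big).
\end{equation}
We establish three results.
\begin{enumerate}[(i)]
\item The minimax $\mathbb L_1$ risk of the least favourable system in $\mathcal C_m$, or in $\mathcal S_m$, has order $\varphi_{n,m}$. One estimator attains it for all $s$ (Theorems~\ref{upper} and~\ref{lower}). The one-component rate therefore holds uniformly over systems if and only if $\log m=O(\log n)$. Uniform consistency is possible if and only if $\log m=o(n^{s/(s+1)}\log n)$.
\item For coherent systems and a time interval $[b,1-b]$ with $0<b\le1/4$, the order is $\varphi^\circ_{n,m}$. It is attained by the natural analogue of the estimator of \cite{NCF} (Theorems~\ref{lower} and~\ref{interior}).
\item On the whole time range, that analogue is inconsistent for some coherent systems of polynomial size. So is every estimator that substitutes component laws estimated separately by a common rule (Theorem~\ref{fail}).
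\end{enumerate}

The difficulty is a conflict between two requirements. Smoothing creates biases, which accumulate over the components. Empirical measures have no bias, but they miss the rare failures on which a large system may depend. Our estimator integrates out one component at a time and smooths only the high peaks of the current integrand. Each use of smoothing consumes entropy, and the total entropy available is $O(\log(mn))$.

Several ingredients are borrowed. Pivotal decomposition is classical \cite{BP}. The separation of flat and peaked parts was suggested by global hypercontractivity \cite{KLLM}, although no result of that theory is used. We use an energy argument of the kind found in \cite{Ga}, and minimum distance selection \cite{Ya,DL}. The hard systems combine the tribes of Ben-Or and Linial \cite{BL} with voting modules that fail at prescribed times, in the spirit of \cite{AS}.

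\subsection{Paper organization}
Section~\ref{sec:est} defines the estimators. Section~\ref{sec:rates} proves the upper and lower bounds. Section~\ref{sec:plug} determines what the plug-in approach can achieve.

\section{Estimators}\label{sec:est}

\subsection{Projections and H\"older balls}
For $s>0$ and $L>1$, let $\ell=\lceil s\rceil-1$. Let $\mathcal F(s,L)$ be the set of densities $f$ on $[0,1]$ with
\[
1/L\le f\le L,\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}.
\]
Such an $f$ is $(s\wedge1)$-H\"older, with a constant depending only on $s$ and $L$.

Fix integers $J,R\ge1$ and divide $[0,1]$ into $J$ equal cells. Let $\Pi(x,y)$ be the kernel of the orthogonal projection on piecewise polynomials of degree less than $R$. It vanishes unless $x$ and $y$ share a cell, and the Legendre basis gives $|\Pi|\le R^2J$. Set
\begin{equation}\label{proj}
\hat f_i(x)=\frac1n\sum_{l=1}^n\Pi(x,X_{i,l}),\qquad \tilde f_i=(\hat f_i\vee0)\wedge J .
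\end{equation}
Let $f_i\in\mathcal F(s,L)$ and $R\ge s$. Taylor's formula gives $|\E\hat f_i(x)-f_i(x)|\le CJ^{-s}$, and $\Var\hat f_i(x)\le CJ/n$, with $C=C(s,L,R)$. Clipping is $1$-Lipschitz, so it does not increase the variance. If $J\ge2L$, it acts only when $|\hat f_i-f_i|\ge1/L$, so that $|\tilde f_i-\hat f_i|\le L(\hat f_i-f_i)^2$. For $J\ge2L$ we thus have
\begin{equation}\label{bv}
|\E\tilde f_i(x)-f_i(x)|\le C(J^{-s}+J/n),\qquad \Var\tilde f_i(x)\le CJ/n .
\end{equation}

\subsection{Pivotal thresholding estimator}
Let $B\ge1$. For a Borel function $u:(0,1]\to[1,B]$, put
\[
\bar u=\int_0^1u,\qquad u^\flat=u\wedge J\bar u,\qquad u^\sharp=u-u^\flat .
\]
We estimate $\int uf_i$ by
\begin{equation}\label{op}
\mathcal T_iu=\frac1n\sum_{l=1}^nu^\flat(X_{i,l})+\int_0^1u^\sharp\tilde f_i .
\end{equation}
This number belongs to $[1,B]$. Indeed, $1\le u^\flat\le B\wedge J\bar u$. Also $0\le u^\sharp\le(B-J\bar u)_+$, and $u^\sharp$ vanishes outside a set of measure at most $1/J$, while $0\le\tilde f_i\le J$.

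The operation can therefore be iterated. For a Borel function $\Psi:(0,1]^m\to[1,B]$, define $\Psi_0=\Psi$ and
\begin{equation}\label{rec}
\Psi_i(x_{i+1},\dots,x_m)=\mathcal T_i\big[\Psi_{i-1}(\,\cdot\,,x_{i+1},\dots,x_m)\big],\qquad 1\le i\le m .
\end{equation}
The number $\hat\theta(\Psi)=\Psi_m$ estimates $\theta(\Psi)=\E\Psi(X_1,\dots,X_m)$.

Now let $\varepsilon=(mn)^{-R}$. Let $U_1,\dots,U_N$ be the intervals $(e^{(z-1)\varepsilon},e^{z\varepsilon}]$, $z\in\mathbb Z$, that meet $[1/(mn),m]$. With $B=N+1$, define
\begin{equation}\label{gJR}
\hat\pi_y=\frac{\hat\theta\big(1+N\one\{\tau\in U_y\}\big)-1}{N},\qquad
\hat g_{J,R}(t)=\sum_{y=1}^N\frac{\hat\pi_y}{\varepsilon t}\,\one\{t\in U_y\}.
\end{equation}
This is a very fine histogram for $\log T$, transformed back to the original scale.

To choose $J$ and $R$, compute all $\hat g_{J,R}$, $1\le J,R\le n$, from the first $\lceil n/2\rceil$ observations of each component. Let $\mathcal G$ consist of these functions and the zero function. Assemble the remaining $n'=\lfloor n/2\rfloor$ observations into system lifetimes $T_l=\tau(X_{1,l},\dots,X_{m,l})$, which are i.i.d.\ with density $g$. Set
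\begin{equation}\label{sel}
\hat g\in\operatorname*{argmin}_{g'\in\mathcal G}\mathrm d(g'),\qquad
\mathrm d(g')=\max_{\zeta}\Big|\int\zeta g'-\frac1{n'}\sum_l\zeta(T_l)\Big|,
\end{equation}
where $\zeta$ runs over the signs of differences of two elements of $\mathcal G$. The estimator $\hat g$ depends on neither $s$ nor $L$.

\section{Estimator convergence rates}\label{sec:rates}
We work under the following assumptions.
\begin{enumerate}[({\bf A.}1)]
\item The system is known and belongs to $\mathcal S_m$.
\item Each of $f_1,\dots,f_m$ belongs to $\mathcal F(s,L)$.
\end{enumerate}
Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $s$ and $L$. In particular, they depend on neither $m$ nor $\tau$.

\subsection{Upper bound}

\begin{theorem}\label{upper}
Under A.1 and A.2, $T$ has a density $g$. For all $n\ge2$ and $m\ge1$, the estimator \eqref{sel} satisfies
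\[
\E\|\hat g-g\|_1\le C\varphi_{n,m}.
\]
\end{theorem}

Throughout the proof, $R=\lceil s\vee s^{-1}\rceil$ and $J\ge J_0=\max(2L,L^2,e^4)$. We first bound the error of one step by the entropy of its integrand. Let $\Phi(z)=z\log z-z+1\ge0$. For $u:(0,1]\to[1,B]$, put
\[
\mu_i(u)=\int uf_i,\qquad
e_i(u)=\frac{\mu_i(u)}{\log J}\int\Phi\Big(\frac{u}{\mu_i(u)}\Big)f_i ,
\]
so that
\begin{equation}\label{ent}
\int(u\log u)f_i=\mu_i(u)\log\mu_i(u)+e_i(u)\log J .
\end{equation}

\begin{lemma}\label{step}
There is $C_1=C_1(s,L)$ such that, with $\beta=C_1(J^{-s}+J/n)$ and $\nu=C_1J/n$, every fixed $u$ satisfies
\[
|\E\mathcal T_iu-\mu_i(u)|\le\beta\min\{e_i(u),\mu_i(u)\},\qquad
\Var(\mathcal T_iu)\le\nu\,\mu_i(u)\,e_i(u).
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Let $\lambda=J\bar u/\mu$, so that $u^\flat=u\wedge\lambda\mu$. Since $1/L\le f\le L$, we have $e^2\le\sqrt J\le\lambda\le LJ$. For $z\ge\lambda$,
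\begin{equation}\label{big}
\Phi(z)\ge z(\log\lambda-1)\ge\tfrac14z\log J .
\end{equation}
Therefore
\begin{equation}\label{peak}
\int u^\sharp\le L\int_{\{u>\lambda\mu\}}uf\le L\min\{4e(u),\mu\}.
\end{equation}
The empirical term in \eqref{op} is unbiased, so the bias is $\int u^\sharp(\E\tilde f-f)$. The first claim follows from \eqref{bv} and \eqref{peak}.

The ratio $\Phi(z)/(z-1)^2=\int_0^1(1-t)(1+t(z-1))^{-1}dt$ decreases in $z$. We use this together with \eqref{big} at $\lambda$ when $z\le\lambda$, and \eqref{big} directly when $z>\lambda$. In both cases,
\[
(z\wedge\lambda-1)^2\le4\lambda\,\Phi(z)/\log J .
\]
Hence $\int(u^\flat-\mu)^2f\le4LJ\mu\,e(u)$, and the first term of \eqref{op} has variance at most $4L(J/n)\mu\,e(u)$. By Minkowski's inequality, \eqref{bv} and \eqref{peak}, the second has variance at most $C(J/n)(\int u^\sharp)^2\le C(J/n)\mu\,e(u)$. The variance of the sum is at most twice the sum of the variances.
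\end{proof}

The next bound does not involve the number of steps.

\begin{proposition}\label{iter}
Let $\kappa=1+\log B/\log J$ and $\rho=\kappa\beta+\sqrt{\kappa\nu}$. If $\rho\le1/8$, then for every $m$ and every Borel $\Psi:(0,1]^m\to[1,B]$,
\[
\big(\E|\hat\theta(\Psi)-\theta(\Psi)|^2\big)^{1/2}\le8\rho\,\theta(\Psi).
\]
\end{proposition}

\begin{proof}
Since $\Phi(z)\le(z-1)^2$, all $v,\mu>0$ satisfy
\[
v\log v\le\mu\log\mu+(1+\log\mu)(v-\mu)+(v-\mu)^2/\mu .
\]
Take $v=\mathcal T_iu$ and $\mu=\mu_i(u)\in[1,B]$. Lemma~\ref{step} gives
\[
\E[\mathcal T_iu\log\mathcal T_iu]\le\mu\log\mu+\big\{(1+\log B)\beta+\nu+\beta^2\big\}e_i(u).
\]
The expression in braces is at most $\rho\log J+2\rho^2\le\frac12\log J$. By \eqref{ent},
\begin{equation}\label{drop}
\E[\mathcal T_iu\log\mathcal T_iu]\le\int(u\log u)f_i-\tfrac12e_i(u)\log J .
\end{equation}

Let $\E_i$ and $\Var_i$ denote conditioning on the first $i$ samples, and let $P_{>i}$ be the law of $(X_{i+1},\dots,X_m)$. Define
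\[
M_i=\int\Psi_i\,dP_{>i},\qquad
H_i=\int\Psi_i\log\Psi_i\,dP_{>i},\qquad
D_i=\int e_i\big(\Psi_{i-1}(\cdot,y)\big)\,dP_{>i}(y).
\]
These variables are bounded, with $M_0=\theta$, $M_m=\hat\theta$ and $0\le H_i\le M_i\log B$. The function $\Psi_{i-1}$, and hence $D_i$, depends only on the first $i-1$ samples. We may thus apply Lemma~\ref{step} and \eqref{drop} conditionally to $u=\Psi_{i-1}(\cdot,y)$ and integrate in $y$. For the variance we use Minkowski's inequality and then the Cauchy--Schwarz inequality. This gives
\begin{gather}
|\E_{i-1}M_i-M_{i-1}|\le\beta D_i,\qquad \Var_{i-1}(M_i)\le\nu M_{i-1}D_i,\label{inc}\\
\E_{i-1}H_i\le H_{i-1}-\tfrac12D_i\log J .\label{pot}
\end{gather}
Summing \eqref{pot} from $i$ to $m$ yields
\[
\E_{i-1}\sum_{j\ge i}D_j\le\frac{2H_{i-1}}{\log J}\le2\kappa M_{i-1}.
\]
Put $D=\sum_iD_i$ and $M^*=\max_iM_i$, and let $\|\cdot\|$ be the norm of $\mathbb L_2(\Pb)$. Then
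\[
\|D\|^2\le2\,\E\sum_iD_i\sum_{j\ge i}D_j\le4\kappa\,\E\sum_iD_iM_{i-1}\le4\kappa\|D\|\,\|M^*\| .
\]
It follows that $\|D\|\le4\kappa\|M^*\|$ and $\E\sum_iD_iM_{i-1}\le4\kappa\|M^*\|^2$.

By \eqref{inc}, $M_i-\theta$ is the sum of a term bounded by $\beta D$ and a centred martingale whose final variance is at most $4\kappa\nu\|M^*\|^2$. Doob's inequality gives
\[
Z:=\big\|\max_i|M_i-\theta|\big\|\le4\kappa\beta\|M^*\|+4\sqrt{\kappa\nu}\,\|M^*\|\le4\rho(\theta+Z).
\]
Since $4\rho\le1/2$, we conclude that $Z\le8\rho\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{upper}}]
\emph{Approximation.} The density of $\log X_i$ is $p_i(z)=e^zf_i(e^z)\one\{z\le0\}$. By A.2, $\|p_i(\cdot+v)-p_i\|_1\le C|v|^{s\wedge1}$ for $|v|\le1$. By \eqref{scale}, shifting all the $\log X_i$ by $v$ shifts $\log T$ by $v$. Total variation is subadditive over products and decreases under measurable maps. The laws of $\log T$ and $\log T+v$ are therefore at distance at most $Cm|v|^{s\wedge1}$.

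In particular, the law of $\log T$ is the limit in total variation of its convolutions with narrow uniform laws, so it has a density $p$. Let $p_\varepsilon$ be obtained by averaging $p$ over the cells of $\varepsilon\mathbb Z$. Since $R(s\wedge1)\ge1$,
\[
\|p-p_\varepsilon\|_1\le\frac1\varepsilon\int_{-\varepsilon}^{\varepsilon}\|p(\cdot+v)-p\|_1\,dv\le Cm\varepsilon^{s\wedge1}\le\frac Cn .
\]
Moreover, \eqref{scale} gives $T\le m$ and $\Pb(T<1/(mn))\le L/n$. With $\pi_y=\Pb(T\in U_y)$, we obtain
\begin{equation}\label{dec}
\|\hat g_{J,R}-g\|_1\le\sum_{y=1}^N|\hat\pi_y-\pi_y|+\frac Cn .
\end{equation}

\emph{Estimation.} Suppose that $\varphi_{n,m}\le c_1$, with $c_1<1$ a small constant. Put
\[
\kappa_0=\frac{\log(mn)}{\log n},\qquad J=\big\lceil(\kappa_0n)^{1/(2s+1)}\big\rceil .
\]
Then $\kappa_0J^{-s}\le\varphi_{n,m}$ and $\kappa_0J/n\le2\varphi_{n,m}^2$. Since $N\le2+2(mn)^R\log(mn)$ and $\log J\ge(\log n)/(2s+1)$, we have $\kappa\le C\kappa_0$. Hence $\rho\le C\varphi_{n,m}$. If $c_1$ is small enough, then $\rho\le1/8$, $J_0\le J\le n$ and $R\le n$. Proposition~\ref{iter} gives
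\[
\sum_y\E|\hat\pi_y-\pi_y|\le8\rho\sum_y\frac{1+N\pi_y}{N}\le16\rho .
\]
By \eqref{dec}, $\hat g_{J,R}$ has risk at most $C\varphi_{n,m}$. If $\varphi_{n,m}>c_1$, the zero function has this property. Halving the sample size changes only the constants, so $\E\min_{g'\in\mathcal G}\|g'-g\|_1\le C\varphi_{n,m}$.

\emph{Selection.} For $g'\in\mathcal G$, take $\zeta=\operatorname{sign}(\hat g-g')$ to get
\[
\|\hat g-g'\|_1\le\mathrm d(\hat g)+\mathrm d(g')\le2\mathrm d(g')\le2\|g'-g\|_1+2\mathrm d(g).
\]
Thus $\|\hat g-g\|_1\le3\min_{g'\in\mathcal G}\|g'-g\|_1+2\mathrm d(g)$. Given the first half of the data, there are at most $(n^2+1)^2$ functions $\zeta$, all bounded by one. Hoeffding's maximal inequality yields $\E\,\mathrm d(g)\le C\sqrt{(\log n)/n}\le C\varphi_{n,m}$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
For all $n\ge n_0$ and $m\ge1$,
\begin{align}
\max_{\tau\in\mathcal C_m}\ \inf_{\tilde g}\ \sup_{f_1,\dots,f_m\in\mathcal F(s,L)}\E\|\tilde g-g\|_1&\ge c\,\varphi_{n,m},\label{lb1}\\
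\max_{\tau\in\mathcal C_m}\ \inf_{\tilde g}\ \sup_{f_1,\dots,f_m\in\mathcal F(s,L)}\E\int_{1/4}^{3/4}|\tilde g-g|&\ge c\,\varphi^\circ_{n,m}.\label{lb2}
\end{align}
The infima are over all estimators, which may depend on $\tau$, $s$ and $L$.
\end{theorem}

The proof uses systems whose failure time reveals which components failed early. Take $K\ge1$ \emph{primary} components $X_1,\dots,X_K$, subsets $S_1,\dots,S_r$ of $\{1,\dots,K\}$, and numbers $h\in(0,1/2]$ and $\eta\in(0,1]$. Put
\[
\delta=\frac{\eta}{4rK},\qquad d=\Big\lceil\frac{16r}{\eta\delta^2}\Big\rceil,\qquad V_j=\big(h+(j-1)\delta,\ h+j\delta\big],\qquad V=\bigcup_{j\le r}V_j .
\]
Let $t_j$ be the midpoint of $V_j$. For each $j$, add $d$ new components. Let the \emph{timer} $C_j$ be their order statistic of rank $\lceil dt_j\rceil$. With $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, define
\begin{equation}\label{sys}
Z_j=\max_{i\in S_j}X_i,\qquad T=\min_{j\le r}\max(Z_j,C_j),\qquad \iota=\min\{j:Z_j\le h\}.
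\end{equation}
This is a coherent system with $K+rd\le258\,r^4K^2\eta^{-3}$ components.

\begin{lemma}\label{timer}
Suppose that the timer components are i.i.d., with a distribution function that is within $\delta/4$ of the identity on $[0,1]$. Suppose also that each primary component falls in $V$ with probability at most $2r\delta$. Then, outside an event of probability at most $\eta$, for every $j\le r$,
\[
T\in V_j\iff\iota=j,\qquad\text{and in that case }T=C_j .
\]
In particular, $\sum_{j\le r}|\Pb(T\in V_j)-\Pb(\iota=j)|\le2\eta$.
\end{lemma}

\begin{proof}
We have $C_j\le t$ if and only if at least $dt_j$ components of the $j$-th timer have failed by time $t$. Chebyshev's inequality at the two endpoints of $V_j$ gives $\Pb(C_j\notin V_j)\le8/(d\delta^2)\le\eta/(2r)$. Some primary component falls in $V$ with probability at most $2Kr\delta=\eta/2$. Outside these events, $\max(Z_j,C_j)$ equals $C_j\in V_j$ if $Z_j\le h$, and lies to the right of $V$ otherwise. The claim follows.
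\end{proof}

If the $S_j$ are disjoint and $q_j=\Pb(Z_j\le h)$, then $\Pb(\iota=j)$ equals
\[
\pi_j(q)=q_j\sigma_j(q),\qquad \sigma_j(q)=\prod_{l<j}(1-q_l)=1-\sum_{l<j}\pi_l(q).
\]
For $q,q'\in[0,1]^r$ with $\sum_jq_j\le1/2$, we claim that
\begin{equation}\label{inv}
\sum_j(q_j-q_j')_+\le3\|\pi(q)-\pi(q')\|_1 .
\end{equation}
To see this, write
\[
(q_j-q_j')\sigma_j(q)=\pi_j(q)-\pi_j(q')-q_j'\big(\sigma_j(q)-\sigma_j(q')\big).
\]
Sum over the $j$ with $q_j'<q_j$, and use $\sigma_j(q)\ge1/2$ and $|\sigma_j(q)-\sigma_j(q')|\le\|\pi(q)-\pi(q')\|_1$.

We use Assouad's lemma in the following form \cite[Section~2.7.2]{Ts}. Let hypotheses be indexed by a hypercube of dimension $r$. Suppose that their targets are at distance at least $\Delta$ times the Hamming distance. Suppose also that the data laws at neighbouring vertices have Kullback divergence at most $1/8$, in at least one order. Then every estimator has maximal risk at least $r\Delta/8$.

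Finally, fix a smooth $\psi$ supported in $[0,2]$, with $|\psi|\le1$, $\int\psi=0$ and $\int_0^1\psi=1/2$. For a small constant $c_0\le1/4$ and all $h\le1/2$, the densities
\begin{equation}\label{bump}
f^{(0)}=1,\qquad f^{(1)}(x)=1+a\psi(x/h),\qquad a=c_0h^s,
\end{equation}
belong to $\mathcal F(s,L)$. Their distribution functions at $h$ are $h$ and $h(1+a/2)$. Their Kullback divergence is at most $\chi^2(f^{(1)},f^{(0)})\le2ha^2$.

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
\emph{One component.} For $\tau(x)=x_1$, both risks are at least $cn^{-s/(2s+1)}$. This is the classical bound of \cite{BH}. It follows from Assouad's lemma with $r=\lceil n^{1/(2s+1)}\rceil$ disjoint translates of the perturbation \eqref{bump}, placed in $[1/4,3/4]$, and $h=1/(4r)$. It settles the case $m<n^{11}$.

From now on $m\ge n^{11}$. We use \eqref{sys} with $\eta=1/n$ and uniform timer components. By Lemma~\ref{timer}, any $\tilde g$ gives an estimator $(\int_{V_j}\tilde g)_{j\le r}$ of $(\Pb(\iota=j))_{j\le r}$, with $\ell_1$ error at most $\int_V|\tilde g-g|+2/n$.

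\emph{Proof of \eqref{lb1}.} Let
\[
k=\Big\lfloor\min\Big\{\frac{\log m}{11\log n},\ n^{s/(s+1)}\Big\}\Big\rfloor\ge1,\qquad h=(kn)^{-1/(2s+1)},\qquad r=\lfloor h^{-k}/4\rfloor .
\]
For $n\ge n_0$ we have $1/n\le h\le1/8$, and so $h^{-k}/8\le r\le n^k/4$. Also
\[
ka=c_0k^{(s+1)/(2s+1)}n^{-s/(2s+1)}\in[c\varphi_{n,m},\,1/4].
\]
Take $r$ disjoint sets $S_j$ of size $k$, with $K=rk$. The system has at most $258r^6k^2n^3\le n^{11k}\le m$ components.

For $\omega\in\{0,1\}^r$, give density $f^{(\omega_j)}$ to all the components of $S_j$. Then $q_j=h^k(1+\omega_ja/2)^k\le2h^k$, so $\sum_jq_j\le1/2$. Changing $\omega_j$ changes $q_j$ by at least $h^kka/2$. Applying \eqref{inv} in both directions shows that the vectors $\pi(q)$ are separated with $\Delta=h^kka/12$. Neighbouring hypotheses differ in $kn$ observations, so their divergence is at most $2knha^2=2c_0^2\le1/8$. Therefore
\[
\max_\omega\E_\omega\|\tilde g-g\|_1\ge\frac{r\Delta}{8}-\frac2n\ge\frac{ka}{768}-\frac2n\ge c\varphi_{n,m}.
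\]

\emph{Proof of \eqref{lb2}.} Take $h=1/2$ and $K=k=\lfloor\min\{n,(\log_2m)/12\}\rfloor$. Let $S_1,\dots,S_r$ be all the $r=2^k$ subsets, listed by non-increasing size. Then $S_\iota=\{i:X_i\le1/2\}$ and $V\subset[1/4,3/4]$. The system has at most $258\cdot2^{6k}n^3\le m$ components.

Let $\alpha=1/(32\sqrt n)$. For $\omega\in\{-1,1\}^k$, put $f_i(x)=1+4\alpha\omega_i\psi(2x)$, which is in $\mathcal F(s,L)$ for $n\ge n_0$. Neighbouring hypotheses have divergence at most $128n\alpha^2=1/8$. The signs $\xi_i=2\one\{X_i\le1/2\}-1$ are functions of $\iota$. They are independent, with means $2\alpha\omega_i$.

Suppose that $\omega$ and $\omega'$ differ in $j$ coordinates, and let $Y=k^{-1/2}\sum_{i:\omega_i\ne\omega_i'}\omega_i\xi_i$. Then $\E_\omega e^{\mathrm iY}=z^j$ and $\E_{\omega'}e^{\mathrm iY}=\bar z^j$, where
\[
z=\cos(k^{-1/2})+2\mathrm i\alpha\sin(k^{-1/2}).
\]
We have $|z|^j\ge(1-1/(2k))^k\ge1/2$ and $\alpha/\sqrt k\le\arg z\le4\alpha/\sqrt k$. In particular $j\arg z\le1/8$. Hence
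\[
\E_\omega\sin Y-\E_{\omega'}\sin Y\ge\sin(j\arg z)\ge\frac{j\alpha}{2\sqrt k}.
\]
The laws of $\iota$ are thus separated in $\ell_1$ with $\Delta=\alpha/(2\sqrt k)$. The maximal risk is at least
\[
\frac{\alpha\sqrt k}{16}-\frac2n\ge c\min\Big\{1,\sqrt{\frac{\log m}{n}}\Big\}.
\]
Together with the one-component bound, this proves \eqref{lb2}.
\end{proof}

\subsection{An illustrative application}
Consider any network with at most $n^A$ edges, for a fixed $A$, whose edge lifetimes are independent and satisfy A.2. Theorem~\ref{upper} estimates the density of its disconnection time with risk at most $C(1+A)n^{-s/(2s+1)}$, whatever the topology.

For a coherent system, $\one\{\tau(x)\in U_y\}$ depends only on whether each $x_i$ lies before, in or after $U_y$. The recursion \eqref{rec} is then one pass through a decision diagram with three branches per node, much as in fault tree analysis \cite{Ra}. For an order statistic this diagram has $O(m^3)$ nodes, so $\hat g_{J,R}$ is computed in time polynomial in $m$, $n$ and $J$ when $R$ is fixed. We make no computational claim for arbitrary systems.

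\begin{remark}
Coherent lifetimes commute with increasing changes of time, and the $\mathbb L_1$ risk is invariant under them. For $\mathcal C_m$, Theorem~\ref{upper} and \eqref{lb1} therefore extend to component densities $v_i(F_0)f_0$ on $(0,\infty)$, where $f_0>0$ is a known density and the $v_i\in\mathcal F(s,L)$ are unknown. The lower bound on the densities in A.2 is used in \eqref{peak}, and we claim nothing without it.
\end{remark}

\section{Performance of the plug-in approach}\label{sec:plug}
For $\tau\in\mathcal C_m$, the analogue of the estimator of \cite{NCF} is
\begin{equation}\label{plug}
\hat g^{\rm pl}(t)=\sum_{i=1}^mw_i(\hat F(t))\,\hat f_i(t).
\end{equation}
Here $\hat F$ is the vector of empirical distribution functions, and $\hat f_i$ is computed from the $i$-th sample. Since $w_i$ is multi-affine and does not involve its $i$-th argument, $w_i(\hat F(t))$ has mean $w_i(F(t))$ and is independent of $\hat f_i$.

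\begin{theorem}\label{interior}
Assume A.2, and let $\tau\in\mathcal C_m$ and $0<b\le1/4$. Take $\hat f_i$ as in \eqref{proj}, with $R=\lceil s\rceil$ and $J=\lceil n^{1/(2s+1)}\rceil$. Then
\[
\E\int_b^{1-b}|\hat g^{\rm pl}-g|\le C\varphi^\circ_{n,m},\qquad C=C(s,L,b).
\]
\end{theorem}

\begin{proof}
Fix $t\in[b,1-b]$ and put $p=F(t)$ and $\lambda=b/L$, so that $\lambda\le p_i\le1-\lambda$. By independence,
\[
\E\Big|\sum_iw_i(\hat F(t))\big(\hat f_i(t)-f_i(t)\big)\Big|\le Cn^{-s/(2s+1)}\sum_iw_i(p)\le Cn^{-s/(2s+1)}g(t).
\]
Similarly $\E|\hat g^{\rm pl}(t)|\le Cg(t)$. We may therefore assume that $\lambda n>1$ and $\log m\le n$.

The remaining error is $\Gamma(\hat F(t))-\Gamma(p)$, where
\[
\Gamma(u)=1+\sum_iw_i(u)f_i(t)=\sum_{S\subset\{1,\dots,m\}}\gamma_S\prod_{i\in S}\frac{u_i-p_i}{\sqrt{p_i(1-p_i)}} .
\]
Note that $1\le\Gamma\le1+Lm$ on $[0,1]^m$ and $\gamma_\emptyset=1+g(t)$. Independence of the samples gives $\E\Gamma(\hat F(t))^2=\sum_Sn^{-|S|}\gamma_S^2$.

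Let $\xi$ have independent Bernoulli$(p_i)$ coordinates. The general hypercontractivity theorem \cite[Chapter~10]{OD} states that
\[
\sum_S\varrho^{2|S|}\gamma_S^2\le\big(\E|\Gamma(\xi)|^{q'}\big)^{2/q'}
\]
whenever $q>2$, $q'=q/(q-1)$ and $0\le\varrho\le\lambda^{1/2-1/q}/\sqrt{q-1}$. Take $q=1+\lambda n$ and $\varrho=n^{-1/2}$. Since $\E\Gamma(\xi)^{q'}\le\gamma_\emptyset(1+Lm)^{1/(\lambda n)}$ and $\gamma_\emptyset\ge1$,
\[
\Var\Gamma(\hat F(t))\le(1+g(t))^2\big\{(1+Lm)^{2/(\lambda n)}-1\big\}\le C(1+g(t))^2\,\frac{1+\log m}{n}.
\]
Take square roots and integrate in $t$.
\end{proof}

By \eqref{lb2}, this rate is optimal. On the whole time range, plug-in estimators behave very differently. Below, $Q$ is the law of $T$, and $\|\cdot\|_1$ also denotes the total variation norm of a measure.

\begin{theorem}\label{fail}
There is $A=A(s)$ such that the following statements hold for $n\ge n_0$ and $m\ge n^A$.
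\begin{enumerate}[(a)]
\item Consider any measurable rule that maps a sample of size $n$ to a probability law on $\mathbb R$. It may depend on $n$, $m$, $s$ and $L$, but not on $\tau$. Apply it to each of the $m$ samples, and let $\hat Q$ be the law of the system lifetime under the product of the resulting laws. Then $\E\|\hat Q-Q\|_1\ge1/200$ for some $\tau\in\mathcal C_m$ and some densities satisfying A.2.
\item There is $\tau\in\mathcal C_m$ such that, with uniform components, $\E\|\hat g^{\rm pl}-g\|_1\ge1/200$ for every choice of the $\hat f_i$ with $\sup_{i,t}\E|\hat f_i(t)|\le n^2$.
\end{enumerate}
\end{theorem}

The condition in (b) is met by the projection estimators of Theorem~\ref{interior} and, for large $n$, by the block thresholding estimator used in \cite{NCF}. For $m=\lceil n^A\rceil$, Theorem~\ref{upper} gives risk $O(n^{-s/(2s+1)})$ on the same systems.

\begin{proof}
Let $h=\eta=n^{-3}$ and $K=r=\lfloor1/(4h)\rfloor$, so that $1/8\le rh\le1/4$. Let $\tau_*$ be the system \eqref{sys} with $S_j=\{j\}$. Take $f^{(0)}$, $f^{(1)}$ and $a$ from \eqref{bump}, and let $F^{(0)}$ and $F^{(1)}$ be the distribution functions. Put $\gamma=\min(\delta/4,ah/32)$. The size of $\tau_*$ and the number $d'=\lceil4/\gamma^2\rceil$ are both at most $n^A$ for a suitable $A$.

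(a) Let $G$ be the random distribution function produced by the rule. Let $\bar G^{(e)}=\E_eG$ be its mean for data from $f^{(e)}$, $e\in\{0,1\}$. Suppose that all components have density $f^{(e)}$. By independence of the samples, the mean of the estimated product law is then the law of i.i.d.\ variables with distribution function $\bar G^{(e)}$.

\emph{Case 1: $|\bar G^{(e)}(t)-F^{(e)}(t)|>\gamma$ for some $e$ and $t$.} Let $u\in(0,1)$ be the midpoint of these two values. Let $\tau$ be the order statistic of rank $\lceil d'u\rceil$ of $d'$ components with density $f^{(e)}$. By Chebyshev's inequality, one of $Q((-\infty,t])$ and $\E\hat Q((-\infty,t])$ is at least $3/4$ and the other is at most $1/4$. The risk is at least $1/2$.

\emph{Case 2: $\sup_t|\bar G^{(e)}(t)-F^{(e)}(t)|\le\gamma$ for both $e$.} We show that so small a bias forces a large relative error at $h$. Let $\Lambda$ be the likelihood ratio of one sample under $f^{(1)}$ against $f^{(0)}$. Let $Y$ be the number of its points in $[0,2h]$. Then
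\[
\E_0\big[(G(h)-h)(\Lambda-1)\big]=\bar G^{(1)}(h)-\bar G^{(0)}(h)\ge\frac{ah}2-2\gamma\ge\frac{7ah}{16}.
\]
We have $|\Lambda-1|\le(1+a)^Y-1\le a(2^Y-1)$, which is at most $a$ when $Y\le1$. For $n\ge256$,
\[
\E_0\big[2^Y\one\{Y\ge2\}\big]\le\sum_{l\ge2}\frac{(4nh)^l}{l!}\le(4nh)^2\le\frac h{16}.
\]
Since $|G(h)-h|\le1$, it follows that $\E_0|G(h)-h|\ge3h/8$. Consequently,
\[
\E_0(h-G(h))_+\ge\tfrac12(3h/8-\gamma)\ge h/8 .
\]

Now use $\tau_*$ with uniform components. Under the true law, $\iota$ has probabilities $\pi(q)$ with $q_j=h$. Under the estimated product law, it has probabilities $\pi(\hat q)$ with $\hat q_j=G_j(h)$, where $G_j$ is the estimate for primary component $j$. Since $\gamma\le\delta/4$, Lemma~\ref{timer} applies to i.i.d.\ components with distribution function $\bar G^{(0)}$. The estimated probability of its exceptional event thus has mean at most $\eta$, and
\[
\E\sum_j|\hat Q(V_j)-\pi_j(\hat q)|\le2\eta .
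\]
The lemma also applies to the true law. By \eqref{inv},
\[
\E\|\hat Q-Q\|_1\ge\E\|\pi(\hat q)-\pi(q)\|_1-4\eta\ge\frac{rh}{24}-4\eta\ge\frac1{200}.
\]

(b) Use $\tau_*$ with uniform components. Let $\Omega_j$ be the event that the sample of primary component $j$ has no point in $[0,2h]$. Then $\Pb(\Omega_j)\ge1-2nh\ge1/2$, and $V\subset[0,2h]$.

If $i$ belongs to timer $j$, the polynomial $w_i(u)$ has the factor $u_j$, because this timer matters only after primary component $j$ has failed. On $\Omega_j$, the corresponding terms of \eqref{plug} therefore vanish on $V_j$. By independence and the interpretation of the terms of \eqref{model},
\[
\E\Big[\one_{\Omega_j}\int_{V_j}|\hat g^{\rm pl}|\Big]\le n^2\sum_{i\notin\text{timer }j}\int_{V_j}w_i(F(t))\,dt= n^2\,\Pb(T\in V_j,\ T\ne C_j).
\]
By Lemma~\ref{timer}, these bounds sum to at most $n^2\eta=1/n$. The same lemma gives $\Pb(T\in V)\ge rh/2-\eta\ge1/16-\eta$. Hence
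\[
\E\|\hat g^{\rm pl}-g\|_1\ge\sum_j\E\Big[\one_{\Omega_j}\int_{V_j}\big(g-|\hat g^{\rm pl}|\big)\Big]\ge\frac12\Big(\frac1{16}-\eta\Big)-\frac1n\ge\frac1{200}.\qedhere
\]
\end{proof}

\end{document}
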